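# The Attracting Solutions of the Phase Retrieval Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In phase retrieval with a support constraint, the magnitude torus usually meets the constraint subspace non-transversally, and this is held responsible for the stagnation of the hybrid input-output algorithm. We ask which solutions the algorithm can nevertheless find at a geometric rate. We show that a solution is found at such a rate either from an open set of starting points or from almost none, according to whether a certain sum of squares identity is impossible or possible. For a generic image whose support is padded by one pixel, every admissible translate is attracting. With two or more pixels, only the translates in the corners of the mask are. For rectangular masks in the plane we classify all attracting images with non-vanishing Fourier data. The answer depends on the multiplicities and the real zeros of the factors that the $z$-transform shares with its reflection.

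## 1. Introduction

Coherent diffraction imaging recovers an object from the modulus of its Fourier transform and an estimate of its support. The standard tool is Fienup's hybrid input-output (HIO) iteration [10], which is closely related to the Douglas–Rachford method [3] and to the difference map [8]. It searches for a point common to the torus of images with the measured magnitudes and the subspace of images with the prescribed support.

Barnett, Epstein, Greengard and Magland [1, 2] discovered that these two sets are usually not transversal. Differences of small translates of the image are tangent to both, and blurring by a symmetric kernel creates further common tangent vectors. They observe that a planar quadratic tangency does not prevent convergence, but their experiments suggest that in phase retrieval non-transversality does [1, §4.1].

One of these experiments does not fit that picture. In [1, Example 5.2], a piecewise constant image with its support padded by three pixels gives a single convergent trial, and that trial finds a transversal solution. With one pixel of padding nearly every trial converges, although five of the nine admissible translates, including the image itself, are non-transversal. This prompts the question of the present paper: *if not transversality, what decides whether the iteration can converge geometrically to a given solution?*

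The known convergence theorems do not reach this question. Local geometric convergence has been proved under transversality or related regularity hypotheses [13, 16], and for measurements with a random mask [7]. Fixed points for coded measurements are analyzed in [9], and a sphere with a tangent line is treated in [6]. Linearizations of the hybrid map at its fixed points are examined in [1, §5.1] and in [2]. To our knowledge none of these works characterizes the attracting non-transversal solutions.

**Remark 1.1.** Several of our tools are borrowed. The magnitude torus, the center manifold and the tangent vectors made from translates come from [1]. HIO is interpreted as a saddle point method in [15], and our curvature condition is the second order condition familiar from multiplier methods [4]. Lemma 3.2 follows the pattern of the saddle avoidance theorems [14], but it must do without an expanding eigenvalue. Section 5.2 rests on Witt's theorem [18], used in the manner of [11]. Degree bounds for sums of squares on real curves are studied in [5].

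### 1.1. The Discrete Problem and the Hybrid Map

Let $d,N\ge2$ and $J=(\mathbb Z/2N\mathbb Z)^d$. An image $f\in\mathbb R^J$ has support $S_f$ and discrete Fourier transform (DFT)
$$\hat f_k=\sum_j f_j\,\omega^{j\cdot k},\qquad \omega=e^{\pi i/N}.$$
A *mask* is a set $S\subset\{0,\dots,N-1\}^d$, and $B$ is the subspace of images supported in $S$. We write $P$ and $P^\perp$ for the orthogonal projections onto $B$ and $B^\perp$, and $R=P-P^\perp$.

The data are the DFT magnitudes $a_k$ of an image in $B$. **Throughout, we assume that $a_k>0$ for all $k$.** The *magnitude torus* is $\mathbb A=\{g:|\hat g_k|=a_k\text{ for all }k\}$, and a *solution* is a point of $\mathbb A\cap B$. The closest point map $P_{\mathbb A}$ replaces $\hat g_k$ by $a_k\hat g_k/|\hat g_k|$.

Fix $0<\beta<2$. The *hybrid map* is
$$D(x)=P^\perp x+(P+\beta P^\perp)P_{\mathbb A}(Rx).\tag{1.1}$$
It is real analytic on the set $\Omega$ where no DFT coefficient of $Rx$ vanishes, and we take $\Omega$ as its domain. For $\beta=1$ it is the map of [1]. In the variable $Rx$ it is HIO with feedback parameter $\beta$.

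The iterates are $x^{n+1}=D(x^n)$, and the reconstructions are $Px^n$. A point $x\in\Omega$ is fixed exactly when $P_{\mathbb A}(Rx)=Px$, and then $Px$ is a solution. The fixed points with $Px=f$ form the *center manifold* $\mathcal C^f$.

**Definition 1.2.** A solution $f$ is *attracting* if there is a non-empty open set of starting points from which the iterates converge geometrically to points of $\mathcal C^f$.

For $h\in B$ we use the corresponding capital letter for the $z$-transform $H(z)=\sum_jh_jz^j$, and we set $H^*(z)=H(z_1^{-1},\dots,z_d^{-1})$. Divisibility refers to real Laurent polynomials, among which the monomials are units.

**Definition 1.3.** An *obstruction* at a solution $f$ consists of images $y_1,\dots,y_l\in B$, not all zero, and $h\in B$, such that
$$FY_i^*+F^*Y_i=0\ \text{ for all } i,\qquad \sum_iY_iY_i^*=FH^*+F^*H.\tag{1.2}$$

The first equation says that the $y_i$ are tangent to the torus. The second says that their combined second order effect on the data can be cancelled by a first order change within the mask.

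### 1.2. Which Solutions Attract?

Our first result is a dichotomy that holds for every mask.

**Theorem 1.4.** *Let $f$ be a solution.*

1. *If there is no obstruction at $f$, then $f$ is attracting.*
2. *If there is an obstruction at $f$, then the starting points whose iterates converge to some $x^\infty\in\mathcal C^f$ with $\sum_n\|x^n-x^\infty\|<\infty$ form a set of Lebesgue measure zero.*

*In particular, whether $f$ is attracting does not depend on $\beta$.*

As in [1], let $S_{f,p}$ be the set of pixels within $\ell^\infty$-distance $p$ of $S_f$, and let $f^{(v)}$ be the translate with transform $z^vF$. The coprimality hypothesis in the next theorem holds for almost every image with a given support (Remark 4.1).

**Theorem 1.5.** *Suppose that $F$ and $F^*$ are coprime. Suppose that the mask contains $S_{f,p}$ and lies within distance $p$ of the bounding box of $S_f$. Let $\|v\|_\infty\le p$.*

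1. *If $p\le1$, then $f^{(v)}$ is attracting.*
2. *If $p\ge2$, then $f^{(v)}$ is attracting if and only if $|v_i|=p$ for every $i$.*

In the plane we can drop genericity. Let $\mathbb T$ denote the unit circle.

**Theorem 1.6.** *Let $d=2$ and let the mask be a rectangle. A solution $f$ is attracting if and only if both of the following hold.*

1. *For each pair of opposite sides of the mask, either $S_f$ touches one of the two sides, or it leaves exactly one empty line of pixels along each.*
2. *Every irreducible common factor $Q$ of $F$ and $F^*$ satisfies $Q^3\nmid FF^*$ and has infinitely many zeros in $\mathbb T^2\cup(\mathbb R\setminus\{0\})^2$.*

By Theorem 1.4, every solution that these theorems declare not attracting satisfies the measure zero conclusion.

### 1.3. Contents of the Paper

Section 2 relates obstructions to the curvature of the torus and to the spectrum of the linearized map. Section 3 proves Theorem 1.4. We treat padded masks in Section 4 and arbitrary planar images in Section 5.

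## 2. The Linearization along the Center Manifold

Fix a solution $f$. The tangent and normal spaces of $\mathbb A$ at $f$ are
$$T=\{y:\operatorname{Re}(\hat y_k\overline{\hat f_k})=0\text{ for all }k\},\qquad T^\perp=\{c:\hat c_k/\hat f_k\in\mathbb R\text{ for all }k\}.$$
Let $\Pi$ be the orthogonal projection onto $T$, and set
$$E=T\cap B,\qquad C=T^\perp\cap B^\perp.$$
The intersection at $f$ is transversal, in the sense of [1], when $E=\{0\}$.

### 2.1. The Curvature Form

For $c\in T^\perp$, let $V_c$ be the Fourier multiplier with the real even symbol $\nu_k=\hat c_k/\hat f_k$. It is symmetric and preserves $T$. We have $P_{\mathbb A}(f-c)=f$ exactly when all $\nu_k<1$. Hence
$$\mathcal C^f=\{f+c:\ c\in C,\ V_c<I\},$$
a relatively open subset of $f+C$ containing $f$.

Define the *curvature form* $\kappa_c(y)=\langle V_cy,y\rangle$ on $E$. Up to sign, it is the $c$-component of the second fundamental form of the torus.

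**Lemma 2.1.** *There is no obstruction at $f$ if and only if $\kappa_c$ is negative definite on $E$ for some $c\in C$.*

*Proof.* The exponents in (1.2) lie in $\{-N+1,\dots,N-1\}^d$, so these identities hold if and only if they hold on the DFT grid. They therefore say that $y_i\in E$ and $\sum_i|\hat y_i|^2=2\operatorname{Re}(\hat f\,\overline{\hat h})$. If $E=\{0\}$ there is nothing to prove.

Otherwise, in the space of real even functions on $J$, let
$$\mathcal R=\{\operatorname{Re}(\hat f\,\overline{\hat h}):h\in B\},\qquad \mathcal K=\operatorname{conv}\{|\hat y|^2:y\in E,\ \|y\|=1\}.$$
An obstruction exists exactly when the compact convex set $\mathcal K$ meets the subspace $\mathcal R$. They are disjoint exactly when some $\nu\perp\mathcal R$ has negative inner product with every element of $\mathcal K$. Put $\hat c=\nu\hat f$. By Parseval's formula, $\nu\perp\mathcal R$ means $c\in C$, and the negativity means that $\kappa_c$ is negative definite. ∎

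### 2.2. The Spectrum

Let $f+c\in\mathcal C^f$ and write $V=V_c$. The derivative of $P_{\mathbb A}$ at $f-c$ is $(I-V)^{-1}\Pi$. The derivative $L$ of $D$ at $f+c$ is therefore
$$L\xi=P^\perp\xi+(P+\beta P^\perp)y,\qquad\text{where } y\in T,\quad (I-V)y=\Pi R\xi.\tag{2.1}$$
It is the identity on $C$, and so induces a map $\bar L$ on $\mathbb R^J/C$.

Let $\Theta=\Pi P^\perp|_T$. This operator is symmetric, satisfies $0\le\Theta\le I$, and has kernel $E$. For $\lambda\ne0,1$, the equation $L\xi=\lambda\xi$ reads
$$\xi=\lambda^{-1}Py+\beta(\lambda-1)^{-1}P^\perp y.$$
Substituting in (2.1), we see that $\lambda$ is an eigenvalue of $L$, or equivalently of $\bar L$, if and only if
$$\mathcal P(\lambda)=\lambda(I-V)-(I-\Theta)+\frac{\beta\lambda}{\lambda-1}\,\Theta$$
is singular on the complexification of $T$.

**Lemma 2.2.** *If $\kappa_c$ takes a positive value on $E$, then $\bar L$ has a real eigenvalue greater than $1$. If $\kappa_c\le0$ on $E$ but is not definite, then $\bar L$ has the eigenvalue $1$.*

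*Proof.* Let $y\in E$ be a unit vector with $\kappa_c(y)>0$. Then $\lambda_0=(1-\kappa_c(y))^{-1}>1$ and $\langle\mathcal P(\lambda_0)y,y\rangle=0$. The matrix $\mathcal P(\lambda)$ is symmetric for real $\lambda>1$, and positive definite for large $\lambda$. Hence it is singular for some $\lambda\ge\lambda_0$.

In the second case, there is a non-zero $y\in E$ with $Vy\perp E$. The orthogonal complement of $E$ in $T$ is $\Pi(B^\perp)$, so $Vy=\Pi w$ for some $w\in B^\perp$. The vector $\xi=y+w$ satisfies $\Pi R\xi=(I-V)y$. Thus $L\xi=\xi$ by (2.1), and $\xi\notin C$. ∎

**Lemma 2.3.** *If $\kappa_c$ is negative definite on $E$ for some $c\in C$, then $\bar L$ has spectral radius less than $1$ at $f+tc$ for all small $t>0$.*

*Proof.* We have $\Theta\ge0$, and $V_c$ is negative definite on $\ker\Theta$. By compactness of the unit sphere, $V=tV_c$ satisfies
$$V<\Theta\ \text{ on }T,\qquad V<(1-\beta/2)I$$
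for all small $t>0$.

First suppose that $L\xi-\xi\in C$, with $y$ as in (2.1). Then $Py=P\xi$ and $P^\perp y\perp T$. Since $y\in T$, this forces $P^\perp y=0$, so $y=P\xi\in E$. Now (2.1) gives $Vy=\Pi P^\perp\xi$, whence $\langle Vy,y\rangle=0$ and $y=0$. It follows that $\xi\in B^\perp$ and $\Pi\xi=0$, that is, $\xi\in C$. So $1$ is not an eigenvalue of $\bar L$.

Next let $\lambda\neq0,1$ be an eigenvalue, and let $y$ be a unit null vector of $\mathcal P(\lambda)$. Put $\kappa=\langle Vy,y\rangle$ and $\mu=\langle\Theta y,y\rangle\in[0,1]$. Then $\kappa<\mu$, $\kappa<1-\beta/2$, and $\lambda$ is a root of the real quadratic
$$\chi(\lambda)=(1-\kappa)\lambda(\lambda-1)-(1-\mu)(\lambda-1)+\beta\mu\lambda .$$
The product of its roots is $(1-\mu)/(1-\kappa)\in[0,1)$. Moreover,
$$\chi(1)=\beta\mu,\qquad \chi(-1)=2(1-\kappa)+2(1-\mu)-\beta\mu>0.$$
If $\mu>0$, these facts place both roots in the open unit disc. If $\mu=0$, the root other than $1$ is $1/(1-\kappa)\in(0,1)$. ∎

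## 3. The Dichotomy

### 3.1. Convergence in the Absence of an Obstruction

*Proof of Theorem 1.4(1).* Lemmas 2.1 and 2.3 provide a fixed point $x^*\in\mathcal C^f$ at which $\bar L$ has spectral radius less than $1$. Write $x^n=x^*+u^n+w^n$, with $u^n\in C$ and $w^n\in C^\perp\cong\mathbb R^J/C$. Choose a norm on $C^\perp$ for which $\|\bar L\|<\theta<1$. The map $D$ is smooth and fixes the points near $x^*$ with $w=0$. Hence, in a neighborhood of $x^*$,
$$\|w^{n+1}\|\le\theta\|w^n\|,\qquad \|u^{n+1}-u^n\|\le K\|w^n\|\tag{3.1}$$
for some constant $K$. Orbits that start close enough to $x^*$ remain in this neighborhood and converge geometrically to points of $\mathcal C^f$. ∎

**Remark 3.1.** Perturbing the data by $\epsilon$ adds $O(\epsilon)$ to both right hand sides in (3.1). Since $Px^n-f=Pw^n$, the reconstruction error from these starting points is then $O(\theta^n+\epsilon)$, for a number of iterations of order $1/\epsilon$. This holds even when the intersection is non-transversal.

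### 3.2. Slow Directions and Null Sets

At an obstructed solution, Lemmas 2.1 and 2.2 give an extra eigenvalue $\lambda\ge1$ at every fixed point. It may equal $1$, so we argue with volumes.

**Lemma 3.2.** *Let $\Phi$ be a smooth map from an open subset of $\mathbb R^m$ to $\mathbb R^m$, under which preimages of null sets are null. Let $\mathcal C$ be a relatively open subset of an $\ell$-dimensional affine subspace, consisting of fixed points. Suppose that at each point of $\mathcal C$ the derivative $d\Phi$ has more than $\ell$ eigenvalues of modulus at least $1$, counted with algebraic multiplicity. Then the points whose orbits converge to some $x^\infty\in\mathcal C$ with $\sum_n\|x^n-x^\infty\|<\infty$ form a null set.*

*Proof.* For an integer $e>\ell$ and a rational $\gamma\in(0,1)$, let $\mathcal C_{e,\gamma}\subset\mathcal C$ be the set where exactly $e$ eigenvalues have modulus at least $1$ and the others have modulus less than $\gamma$. These countably many Borel sets cover $\mathcal C$.

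Fix $x^*\in\mathcal C_{e,\gamma}$. For a ball $U$ about $x^*$, let $Z_U$ be the Borel set of points whose orbits stay in $U$ and converge to some $x^\infty\in\mathcal C_{e,\gamma}\cap U$ with $\sum_n\|x^n-x^\infty\|\le1$. It suffices to show that $Z_U$ is null for small $U$. Indeed, countably many such balls cover each $\mathcal C_{e,\gamma}$, and every orbit in the statement eventually enters one of the corresponding sets $Z_U$.

*Graphs.* Split $\mathbb R^m=X_1\oplus X_2$ into the spectral subspaces of $A^*=d\Phi(x^*)$, with $\dim X_1=e$. Let $\pi$ be the projection onto $X_1$ along $X_2$. Choose Euclidean norms for which
$$\|(A^*|_{X_1})^{-1}\|^{-1}>\gamma>\|A^*|_{X_2}\|.$$
A matrix $A$ near $A^*$, with blocks $A_{ij}$, carries the graph of a linear map $G:X_1\to X_2$ with $\|G\|\le1$ to the graph of
$$A_\sharp G=(A_{21}+A_{22}G)(A_{11}+A_{12}G)^{-1}.$$
For $A$ in a small convex neighborhood $\mathcal U$ of $A^*$, the following hold by continuity:

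- $A_\sharp$ is a uniform contraction of the ball $\{\|G\|\le1\}$ into itself;
- $\|(A_{11}+A_{12}G)^{-1}\|<1/\gamma$;
- $A_\sharp G$ and $\jmath(A,G)=\log|\det(A_{11}+A_{12}G)|$ are Lipschitz in $(A,G)$.

Choose $U$ so that $d\Phi$ is Lipschitz on $U$ with values in $\mathcal U$. Let $\Sigma$ be the intersection of $Z_U$ with a translate of $X_1$.

*Injectivity.* The difference of two orbits in $U$ is propagated by averages of $d\Phi$ over segments, and these averages lie in $\mathcal U$. Matrices in $\mathcal U$ preserve the cone $\{\|\xi_2\|\le\|\xi_1\|,\ \xi_1\ne0\}$. Hence $\pi\circ\Phi^n$ is injective on $\Sigma$.

*Jacobians.* At $x^0\in\Sigma$, the Jacobian of $\pi\circ\Phi^n$ along $X_1$ is $\exp\sum_{i<n}\jmath(A_i,G_i)$, where
$$A_i=d\Phi(x^i),\qquad G_0=0,\qquad G_{i+1}=(A_i)_\sharp G_i.$$
Let $A_\infty=d\Phi(x^\infty)$, and let $G_\infty$ be the fixed point of $(A_\infty)_\sharp$. Its graph is an invariant subspace on which all eigenvalues of $A_\infty$ have modulus greater than $\gamma$. Since $x^\infty\in\mathcal C_{e,\gamma}$, they have modulus at least $1$. Thus $\jmath(A_\infty,G_\infty)\ge0$. We also have
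$$\|G_{i+1}-G_\infty\|\le\theta\|G_i-G_\infty\|+K\|x^i-x^\infty\|$$
with uniform constants $\theta<1$ and $K$. So $\sum_i\|G_i-G_\infty\|$ is uniformly bounded, and the Jacobian is at least some $\eta>0$ independent of $n$ and of $x^0\in\Sigma$.

*Volumes.* Let $\Sigma_{n,\epsilon}\subset\Sigma$ be the set where $\|x^i-x^\infty\|<\epsilon$ for all $i\ge n$. Its image under $\pi\circ\Phi^n$ lies within $O(\epsilon)$ of a fixed bounded piece of an affine space of dimension at most $\ell$. The change of variables formula gives
$$\eta\operatorname{vol}_e(\Sigma_{n,\epsilon})=O(\epsilon^{e-\ell}),$$
uniformly in $n$. Letting $n\to\infty$ and then $\epsilon\to0$ gives $\operatorname{vol}_e\Sigma=0$. Fubini's theorem finishes the proof. ∎

The hybrid map is not invertible, so the hypothesis on preimages needs to be checked.

**Lemma 3.3.** *Preimages of null sets under $D$ are null.*

*Proof.* Since $D$ is analytic, it suffices to find in each component of $\Omega$ a point where $dD$ is invertible. Then $D$ is a local diffeomorphism off a null set.

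The components are labelled by the signs of the real DFT coefficients of $Rx$, which are those with $k=-k$. Choose $g\in\mathbb A$ with any prescribed such signs, and with $\hat g_k^2=a_k^2\omega^{-k_1}$ whenever $k\ne-k$.

We claim that no non-zero $h\in B$ is normal to $\mathbb A$ at $g$. Suppose that $h\in B$ is normal, and put $h'_j=h_{-e_1-j}$. The DFT of $h'$ is $\omega^{-k_1}\overline{\hat h_k}$, which equals $\hat h_k$ whenever $k\ne-k$. Hence $h-h'$ has period $2$ in each coordinate. It vanishes where $0\le j_1<N\le j_2<2N$, and therefore everywhere. The supports of $h$ and $h'$ are disjoint, so $h=0$.

Let $\Pi_g$ be the tangential projection at $g$. At $x=2Rg$ we have
$$dD(x)\xi=P^\perp\xi+(P+\beta P^\perp)y,\qquad 2y=\Pi_gR\xi.$$
If this vanishes, then $Py=0$ and $P^\perp\xi=-\beta y$. Consequently $2\|y\|^2=\langle R\xi,y\rangle=\beta\|y\|^2$, and $y=0$. Then $\xi\in B$ is normal at $g$, so $\xi=0$. ∎

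*Proof of Theorem 1.4(2).* By Lemmas 2.1 and 2.2, at each point of $\mathcal C^f$ the derivative of $D$ has more than $\dim C$ eigenvalues of modulus at least $1$. Apply Lemmas 3.2 and 3.3. ∎

## 4. The Effect of Padding the Support

*Proof of Theorem 1.5.* Put $F_v=z^vF$ and $W=\{j\in\mathbb Z^d:\|j+v\|_\infty\le p\}$. A product $UF_v$ is supported in the mask if and only if $U$ is supported in $W$. Sufficiency holds because the mask contains $S_{f,p}$. Necessity holds because the largest and smallest exponents of each variable add under multiplication.

By coprimality, the equation $F_vY^*+F_v^*Y=0$ is equivalent to $Y=\phi F_v$ with $\phi^*=-\phi$. So the common tangent vectors at $f^{(v)}$ correspond to the $\phi$ with $\phi^*=-\phi$ that are supported in
$$W\cap(-W)=\{j:|j_i|\le p-|v_i|\text{ for all }i\}.$$
The second equation in (1.2) now forces $F$ to divide $H$, say $H=UF_v$. It becomes
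$$\sum_r\phi_r\phi_r^*=U+U^*,\qquad \operatorname{supp}U\subset W.\tag{4.1}$$

If $|v_i|=p$ for all $i$, then every $\phi_r$ vanishes, so there is no obstruction. This covers $p=0$.

If $p\ge2$ and $|v_i|<p$ for some $i$, then $W$ contains $\pm e_i$ and at least one of $\pm2e_i$. The choice
$$\phi=z_i-z_i^{-1},\qquad U=1-z_i^{\pm2}$$
solves (4.1), and gives an obstruction.

Finally let $p=1$, and let $\mathcal I=\{i:v_i=0\}$. Each $\phi_r$ involves only the variables $z_i$ with $i\in\mathcal I$. For a Laurent polynomial $G$, let $\Lambda(G)$ be the sum of its coefficients at the non-zero points of $(2\mathbb Z)^{\mathcal I}\times\{0\}$. None of these points lies in $W\cup(-W)$, so $\Lambda(U+U^*)=0$. On the other hand, $\phi^*=-\phi$ implies that $\phi$ vanishes on $\{\pm1\}^{\mathcal I}$. Writing $\|\phi\|$ for the norm of the coefficient vector, we get
$$\Lambda(\phi\phi^*)=2^{-|\mathcal I|}\sum_{z\in\{\pm1\}^{\mathcal I}}\phi(z)^2-\|\phi\|^2=-\|\phi\|^2 .$$
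Thus (4.1) forces all $\phi_r=0$, and there is no obstruction. Theorem 1.4 completes the proof. ∎

**Remark 4.1.** To see that coprimality is generic, substitute $z_i=\zeta^{N^{i-1}}$. A non-monomial common factor of $F$ and $F^*$ remains non-monomial. So it suffices that the resulting polynomial in $\zeta$ and its reversal have non-zero resultant. This resultant is a polynomial in the pixel values, and it does not vanish when only the lowest coefficient is non-zero. If moreover $F$ is irreducible and the mask is the padded bounding box, then by Hayes' theorem [12] every solution is one of the $\pm f^{(v)}$ or its reflection in the center of the mask. Theorem 1.5 then accounts for all solutions.

**Remark 4.2.** Over the centered image, almost all fixed points are linearly unstable when $p\ge2$. Let $\tau_q$ have transform $(z_1^q-z_1^{-q})F$. The obstruction above gives $\kappa_c(\tau_1)=0$ for all $c\in C$. So $\kappa_c\le0$ on $E$ requires $\langle V_c\tau_1,\tau_p\rangle=0$. This is a non-trivial linear condition on $c$, because $(z_1-z_1^{-1})(z_1^p-z_1^{-p})$ is not of the form $U+U^*$ with $U$ supported in $W$. Off this hyperplane, Lemma 2.2 gives an eigenvalue greater than $1$.

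Theorem 1.5 agrees with the experiments on piecewise constant images in [1, Examples 5.1 and 5.2]:

| Padding | Translate | Reported in [1] | Theorem 1.5 |
|---|---|---|---|
| $p=1$ | not recorded | nearly all trials converge | all nine attracting |
| $p=2$ | $(2,2)$ | converges | attracting |
| $p=2$ | $(1,2)$ | stagnates | not attracting |
| $p=3$ | $(-3,3)$ | the only convergent trial | only corners attracting |

## 5. Arbitrary Images in the Plane

We now prove Theorem 1.6. After a translation, the mask is $\{0,\dots,n_1\}\times\{0,\dots,n_2\}$.

### 5.1. A Change of Variables, and Sufficiency

Substitute $z_1=\frac{1+s}{1-s}$ and $z_2=\frac{1+t}{1-t}$, and multiply by $(1-s)^{n_1}(1-t)^{n_2}$. This identifies $B$ with the real polynomials in $(s,t)$ of bidegree at most $(n_1,n_2)$. We keep the same letters for the new polynomials. With $G^\sigma(s,t)=G(-s,-t)$, the equations (1.2) become
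$$FY_i^\sigma+F^\sigma Y_i=0,\qquad\sum_iY_iY_i^\sigma=FH^\sigma+F^\sigma H.\tag{5.1}$$
We call $G$ *even* if $G^\sigma=G$, and *odd* if $G^\sigma=-G$.

The four corner coefficients of $F$, those of $1$, $s^{n_1}$, $t^{n_2}$ and $s^{n_1}t^{n_2}$, are up to sign DFT coefficients of $f$. So they are non-zero. Hence $F$ has bidegree exactly $(n_1,n_2)$, and every factor of $F$ also has non-zero corner coefficients. We normalize factors to have constant term $1$.

Each empty line of pixels along a side of the mask contributes one of the factors $1\pm s$, $1\pm t$, and opposite sides are exchanged by $\sigma$. The remaining irreducible factors correspond to those of the original Laurent polynomial. The unit circle corresponds to the extended imaginary axis. The two conditions of Theorem 1.6 therefore merge into one:

$(\ast)$ *Every irreducible common factor $Q\in\mathbb R[s,t]$ of $F$ and $F^\sigma$ satisfies $Q^3\nmid FF^\sigma$ and has infinitely many zeros in $\mathbb R^2\cup(i\mathbb R)^2$.*

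*Proof that $(\ast)$ excludes obstructions.* Write $F=\Gamma F_0$ with $\Gamma=\gcd(F,F^\sigma)$. Then $\Gamma$ is even, and $F_0$ is coprime to $F_0^\sigma$. By $(\ast)$, $\Gamma$ is square-free and coprime to $F_0F_0^\sigma$.

The first equation in (5.1) gives $Y_i=\phi_iF_0$, where $\phi_i$ is odd and has bidegree at most that of $\Gamma$. The second shows that $\Gamma$ divides $\sum_i\phi_i^2$.

The $\phi_i$ are all real on $\mathbb R^2$, and all imaginary on $(i\mathbb R)^2$. So each $\phi_i$ vanishes at every zero of $\Gamma$ in these two planes. It thus shares infinitely many zeros with each irreducible factor of $\Gamma$, and by Bézout's theorem $\Gamma$ divides $\phi_i$. Comparing bidegrees, $\phi_i$ is a constant multiple of $\Gamma$. Being odd, it vanishes. ∎

### 5.2. Curves without Real Points

For the converse we must construct sums of squares within a prescribed bidegree. We use Witt's theorem [18]: *if a smooth, projective, geometrically irreducible real curve has no real points, then $-1$ is a sum of two squares in its real function field.*

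For a divisor $M$ on such a curve, let $H^0(M)$ be the space of complex rational functions $u$ with $\operatorname{div}u+M\ge0$. A bar denotes the action of the real structure on points, divisors and functions.

**Lemma 5.1.** *Let $X$ be a curve as in Witt's theorem, of genus $g$, and let $\Lambda=\bar\Lambda$ be a divisor of degree at least $2g+1$. Then there are real $u_1,\dots,u_4\in H^0(\Lambda)$, not all zero, with $\sum u_i^2=0$.*

*Proof.* Witt's theorem gives a function $\rho$ with $\rho\bar\rho=-1$. Then $\operatorname{div}\rho=\bar M-M$, where $M$ is the polar divisor of $\rho$. Adding to $M$ an integer multiple of a conjugate pair of points preserves this equation, so we may arrange that $\deg M\in\{g,g+1\}$.

By Riemann–Roch there are non-zero $\alpha\in H^0(M)$ and $\gamma\in H^0(\Lambda-M)$. Both $u=\alpha\gamma$ and $u'=\rho\bar\alpha\gamma$ lie in $H^0(\Lambda)$, and $u\bar u+u'\bar u'=0$. Take the real and imaginary parts of $u$ and $u'$. ∎

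**Proposition 5.2.** *Let $q\in\mathbb R[s,t]$ be irreducible over $\mathbb C$, of bidegree $(m,n)$, with finitely many zeros in $\mathbb R^2$. Then there are real polynomials $\psi_1,\dots,\psi_4$ of bidegree at most $(m,n)$, not all divisible by $q$, such that $q$ divides $\sum\psi_i^2$.*

*If in addition $q$ is even, has non-zero corner coefficients, and has finitely many zeros in $(i\mathbb R)^2$, then the $\psi_i$ can be chosen odd.*

*Proof.* If $m$ or $n$ is less than $2$, then $q$ has degree one in some variable, and hence infinitely many real zeros. So $m,n\ge2$.

Let $Z\subset\mathbb P^1\times\mathbb P^1$ be the closure of $\{q=0\}$, and let $X$ be its normalization, of genus $g$. A smooth curve with one real point has infinitely many, so $X$ has none.

Let $\mathfrak c$ be the conductor divisor on $X$. For a curve on a smooth surface, $\deg\mathfrak c=2\delta$, where $\delta$ is the difference between the arithmetic and geometric genera [17, Ch. IV]. Here $\delta=(m-1)(n-1)-g$. With $(s)_\infty$ and $(t)_\infty$ the polar divisors, of degrees $n$ and $m$, put
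$$\Lambda=m(s)_\infty+n(t)_\infty-\mathfrak c,\qquad \deg\Lambda=2mn-2\delta=2g-2+2(m+n).$$

By the definition of the conductor, elements of $H^0(\Lambda)$ are sections of $\mathcal O_Z(m,n)$. Since $H^1(\mathbb P^1\times\mathbb P^1,\mathcal O)=0$, they are restrictions of polynomials of bidegree at most $(m,n)$. Real elements are restrictions of real polynomials. Lemma 5.1 now proves the first assertion.

Under the additional hypotheses, $Z$ misses the four fixed points $\{0,\infty\}^2$ of $\sigma$. So $\sigma$ acts freely on $X$, and the real curve $X'=X/\sigma$ has genus $g'$ with $g-1=2(g'-1)$.

A real point of $X'$ comes from a point $\zeta\in X$ with $\bar\zeta=\zeta$ or $\bar\zeta=\sigma\zeta$. Apart from finitely many points at infinity, such points lie over $\mathbb R^2\cup(i\mathbb R)^2$. Hence $X'$ has finitely many real points, and therefore none.

The divisor $\Lambda+\operatorname{div}s$ is invariant under $\sigma$ and under conjugation. It is thus the pullback of a real divisor $\Lambda'$ on $X'$, of degree
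$$g-1+m+n=2g'-2+m+n\ge2g'+2.$$
Lemma 5.1, applied to $X'$, gives real $u_i\in H^0(\Lambda')$, not all zero, with $\sum u_i^2=0$. The functions $su_i$ lie in $H^0(\Lambda)$ and are odd. Represent them by real polynomials, and take the odd parts of these. ∎

### 5.3. Necessity

Suppose that $G$ is a real factor of $F$, and that (5.1) can be solved with $G$ in place of $F$, using polynomials of bidegree at most that of $G$. Multiplying the $Y_i$ and $H$ by $F/G$ then gives an obstruction at $f$.

In particular, it is enough to find an even real factor $\Delta$ of $F$ and real odd polynomials $\phi_i$, not all zero and of bidegree at most that of $\Delta$, such that
$$\Delta\ \text{ divides }\ \sum_i\phi_i^2.\tag{5.2}$$
For then we may take $G=\Delta$, $Y_i=\phi_i$ and $H=-\sum_i\phi_i^2/(2\Delta)$.

Let $Q$ be an irreducible common factor of $F$ and $F^\sigma$ that violates $(\ast)$. Exchanging the variables if necessary, assume that $Q$ involves $s$.

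**Repeated factors.** Suppose that $Q^3$ divides $FF^\sigma$. If $Q$ is even, then $Q^2$ divides $F$, and (5.2) holds with $\Delta=Q^2$ and $\phi=sQ$.

Otherwise, after possibly exchanging $Q$ and $Q^\sigma$, the polynomial $G=Q^2Q^\sigma$ divides $F$. Put
$$\psi=Q^2-(Q^\sigma)^2\ne0,\qquad Y=Q\psi,\qquad H=Q^\sigma\psi.$$
Since $\psi$ is odd, we have $GY^\sigma+G^\sigma Y=0$ and
$$YY^\sigma=-QQ^\sigma\psi^2=GH^\sigma+G^\sigma H,$$
as required.

**Factors with finitely many zeros in $\mathbb R^2\cup(i\mathbb R)^2$.** Let $\Delta=Q$ if $Q$ is even, and $\Delta=QQ^\sigma$ otherwise. Then $\Delta$ is an even factor of $F$ with finitely many zeros in these planes.

Let $q$ be an irreducible factor of $Q$ over $\mathbb C$, and let a bar denote conjugation of coefficients. Then $\Delta$ is the product of the distinct polynomials among $q,\bar q,q^\sigma,\bar q^\sigma$. We verify (5.2) in each of the possible cases.

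1. *Either all four are distinct, or $q=q^\sigma\ne\bar q$.* Then $\Delta=G\bar G$, where $G$ is the even polynomial $qq^\sigma$ or $q$, respectively. Take $\phi_1+i\phi_2=sG$.

2. *$q=\bar q=q^\sigma$.* Then $\Delta=q$, and the second part of Proposition 5.2 gives (5.2).

3. *$q=\bar q\ne q^\sigma$.* Then $\Delta=qq^\sigma$. Take the $\psi_i$ from the first part of Proposition 5.2, and set $\phi_i=\psi_iq^\sigma-\psi_i^\sigma q$. These are odd and congruent to $\psi_iq^\sigma$ modulo $q$. So they are not all zero, and $q$ divides $\sum\phi_i^2$. This sum is even, so $q^\sigma$ divides it too.

4. *$\bar q=q^\sigma\ne q$.* The polynomial $q(is,it)$ is real, is not even, and has finitely many real zeros. The construction of case 3 gives polynomials $\phi_j'$ satisfying (5.2) for $\Delta(is,it)$. The real odd polynomials $i\phi'_j(-is,-it)$ then satisfy (5.2) for $\Delta$.

Thus there is an obstruction whenever $(\ast)$ fails. With Theorem 1.4, this proves Theorem 1.6. ∎

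### 5.4. An Example with Gaussian Blur

Take a generic image in a rectangle, and convolve it with the $5\times5$ sampled Gaussian
$$\rho^{\,j_1^2+j_2^2},\qquad |j_1|,|j_2|\le2,\qquad \rho=e^{-1/(2\varsigma^2)}.$$
Use the bounding box of the result as the mask, and exclude the finitely many widths $\varsigma$ for which a DFT coefficient vanishes. By the description of the tangent vectors in Section 5.1, $\dim E=12$ for every remaining width.

The common factors of $F$ and $F^*$ are those of the kernel. In each variable the kernel has transform
$$\rho^4u^2+\rho u+1-2\rho^4,\qquad u=z+z^{-1}.$$
A root $z$ is real or unimodular exactly when $u$ is real, and $u=\pm2$ has been excluded. By Theorem 1.6, the blurred image is attracting exactly when this quadratic has distinct real roots. Its discriminant is $\rho^2(2\rho^2-1)(4\rho^4+2\rho^2-1)$. So the image fails to be attracting precisely when
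$$\frac{\sqrt5-1}{4}\le\rho^2\le\frac12,\qquad\text{or approximately}\qquad 0.923\le\varsigma\le1.201 .$$
For $\varsigma=1$, almost no orbit converges geometrically to a fixed point over this image. For a slightly narrower or a somewhat wider blur, an open set of orbits does. The dimension of the tangency is the same in all these cases.

## 6. Conclusions

Geometric convergence of the hybrid map is decided at second order. A solution is attracting exactly when the torus curves strictly away from the support subspace, in one common normal direction, along all common tangent directions. This explains why one pixel of slack on each side is harmless for a generic image while two are not, and it leads to a complete classification for rectangular masks in the plane.

Our results have three limitations. Theorem 1.4(2) does not exclude convergence so slow that the errors are not summable, or convergence to a point outside $\Omega$, where the map is discontinuous. Theorem 1.4(1) gives no estimate for the size of the basin or for the rate. Finally, the necessity part of Theorem 1.6 uses the theory of curves, and we do not know its analogue for non-generic three-dimensional images.

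## References

[1] A. H. Barnett, C. L. Epstein, L. Greengard and J. Magland, *Geometry of the phase retrieval problem*, Inverse Problems 36 (2020), 094003; arXiv:1808.10747. Section and example numbers refer to the arXiv version.

[2] A. H. Barnett, C. L. Epstein, L. Greengard and J. Magland, *Geometry of the Phase Retrieval Problem: Graveyard of Algorithms*, Cambridge University Press, 2022.

[3] H. H. Bauschke, P. L. Combettes and D. R. Luke, *Phase retrieval, error reduction algorithm, and Fienup variants: a view from convex optimization*, J. Opt. Soc. Amer. A 19 (2002).

[4] D. P. Bertsekas, *Constrained Optimization and Lagrange Multiplier Methods*, Academic Press, 1982.

[5] G. Blekherman, G. G. Smith and M. Velasco, *Sharp degree bounds for sum-of-squares certificates on projective curves*, J. Math. Pures Appl. 129 (2019).

[6] J. M. Borwein and B. Sims, *The Douglas–Rachford algorithm in the absence of convexity*, in Fixed-Point Algorithms for Inverse Problems in Science and Engineering, Springer, 2011.

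[7] P. Chen and A. Fannjiang, *Fourier phase retrieval with a single mask by Douglas–Rachford algorithms*, Appl. Comput. Harmon. Anal. 44 (2018).

[8] V. Elser, *Phase retrieval by iterated projections*, J. Opt. Soc. Amer. A 20 (2003).

[9] A. Fannjiang and Z. Zhang, *Fixed point analysis of Douglas–Rachford splitting for ptychography and phase retrieval*, SIAM J. Imaging Sci. 13 (2020).

[10] J. R. Fienup, *Phase retrieval algorithms: a comparison*, Appl. Opt. 21 (1982).

[11] B. H. Gross and J. Harris, *Real algebraic curves*, Ann. Sci. École Norm. Sup. 14 (1981).

[12] M. H. Hayes, *The reconstruction of a multidimensional sequence from the phase or magnitude of its Fourier transform*, IEEE Trans. Acoust. Speech Signal Process. 30 (1982).

[13] R. Hesse and D. R. Luke, *Nonconvex notions of regularity and convergence of fundamental algorithms for feasibility problems*, SIAM J. Optim. 23 (2013).

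[14] J. D. Lee, M. Simchowitz, M. I. Jordan and B. Recht, *Gradient descent only converges to minimizers*, Conference on Learning Theory, 2016.

[15] S. Marchesini, *Phase retrieval and saddle-point optimization*, J. Opt. Soc. Amer. A 24 (2007).

[16] H. M. Phan, *Linear convergence of the Douglas–Rachford method for two closed sets*, Optimization 65 (2016).

[17] J.-P. Serre, *Algebraic Groups and Class Fields*, Springer, 1988.

[18] E. Witt, *Zerlegung reeller algebraischer Funktionen in Quadrate. Schiefkörper über reellem Funktionenkörper*, J. Reine Angew. Math. 171 (1934).
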